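\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\norma}[1]{\|#1\|_{\Aa}}
\newcommand{\dual}[1]{\|#1\|_{\Aa}^*}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\mathrm{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Stability of Analysis Decomposable Priors\\ from One Perturbed Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the stability theorem of Fadili, Peyr\'e, Vaiter, Deledalle and Salmon for inverse problems regularized by a decomposable norm composed with a linear operator. We perturb the dual certificate in the direction of the error and apply the subgradient inequality once. Completing a square then bounds the whole $\ell_2$ error. The proof needs no Bregman distance, no bound on the prediction error, no splitting of the error into components and no theory of sharp minima. It keeps the hypotheses of the theorem and its dependence on all parameters. A small refinement recovers the explicit constants of the original proof and covers frames.
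\end{abstract}

\section{Introduction}

\subsection{Problem statement}
An unknown vector $x_0\in\RR^N$ is measured through a linear map $\Phi:\RR^N\to\RR^M$, not necessarily injective, which gives
\[
y=\Phi x_0+w,\qquad \norm{w}_2\le\varepsilon ,
\]
for a noise level $\varepsilon>0$. It is estimated by
\begin{equation}\label{eq:P}
x^\star\in\operatorname*{Argmin}_{x\in\RR^N}\ \tfrac12\norm{y-\Phi x}_2^2+\lambda R(x),
\end{equation}
where $\lambda>0$ and $R(x)=\norma{L^*x}$. Here $L:\RR^P\to\RR^N$ is linear, and $\norma{\cdot}$ is a norm on $\RR^P$ with dual norm $\dual{\cdot}$. For a subspace $V$ with orthogonal projector $\proj_V$, we write $\alpha_V=\proj_V\alpha$, $L_V=L\proj_V$ and $L_V^*=\proj_VL^*$. The following notion comes from~\cite{CR}, and we state it in the form used in~\cite{FPVDS}.

\begin{defn}\label{def:dec}
Let $T\subset\RR^P$ be a subspace, $S=T^\perp$ and $e\in T$. The norm $\norma{\cdot}$ is \emph{decomposable} at $u$, with data $(T,e)$, when
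\begin{itemize}
\item[(i)] $\partial\norma{\cdot}(u)=\{\alpha:\ \alpha_T=e,\ \dual{\alpha_S}\le1\}$;
\item[(ii)] $\norma{z}=\sup\{\dotp{v}{z}: v\in S,\ \dual{v}\le1\}$ for $z\in S$.
\end{itemize}
\end{defn}

The $\ell_1$, group-Lasso and nuclear norms are the standard examples. From now on the norm is decomposable at $L^*x_0$, and $T$, $S$ and $e$ refer to that point.

\subsection{Contributions and relation to prior work}
The main result of Fadili et al.~\cite[Theorem~2]{FPVDS} bounds the error $h=x^\star-x_0$ by a multiple of $\varepsilon$, with an explicit dependence on a dual certificate. Our contribution is a simpler proof of it, contained entirely in Section~\ref{sec:mainproof}. The uniqueness criteria of~\cite{FPVDS} are separate results, which we neither use nor reprove.

The proof in~\cite{FPVDS} has three stages. The first bounds $\norm{\Phi h}_2$ and a Bregman distance, with the argument deferred to~\cite{Book}. The second bounds $\norm{L_S^*h}_2$ by that Bregman distance. The third splits $h$ along $\ker(L_S^*)$ and its orthogonal complement and estimates the two pieces. This scheme goes back to~\cite{GHS,Grasmair,Haltmeier}. It is also followed in~\cite{ZYY,VPF} and in the recent text~\cite[Section~3.5.3]{Lu}.

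Two later works take other routes. In~\cite[Corollary~4.11]{FNT}, the linear rate follows from a characterization of sharp minima combined with a recovery theorem for such minima. In~\cite[Theorem~3.3]{NPV}, stable recovery is characterized by a tangent cone condition. That condition is weaker than the hypotheses below, but the proof argues by contradiction along sequences, for small noise, and yields no constant.

The proof given here has no intermediate error estimate. We read restricted injectivity as surjectivity of the adjoint, so that a small multiple of $h$ can be written as $\Phi^*p+Lq$ with $q\in S$. The vector $q$ is absorbed by the slack in the certificate, and the vector $p$ acts as additional noise. A single subgradient inequality then bounds $\norm{h}_2$ itself.

The ingredients have precedents. Comparing objective values and completing a square under a source condition is the argument of Burger and Osher~\cite{BO}. Choosing a subgradient according to the error is standard~\cite[Section~6.1]{ZYY}, and is done in~\cite[Lemma~2]{FPVDS} to measure $L_S^*h$. The closest idea we know comes from $\ell_1$ regularization, see~\cite{FHV} and~\cite[Corollary~11]{FG}. There the signs of the leading entries of the error are represented in the range of the adjoint, up to a small remainder. This gives a variational inequality, from which a rate follows after a separate estimate of the residual. We have not seen elsewhere the step that removes this last estimate, which is to scale the perturbation so that $p$ can stay inside the completed square.

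\section{Stability to noise}

\subsection{Main assumptions}
The two hypotheses are those of~\cite[Theorem~2]{FPVDS}: a non-saturated source condition and restricted injectivity.

\smallskip
\noindent\textbf{Assumption (SC)}\ There are $\eta\in\RR^M$ and $\alpha\in\partial\norma{\cdot}(L^*x_0)$ with
\[
\Phi^*\eta=L\alpha\qquad\text{and}\qquad \delta:=1-\dual{\alpha_S}>0 .
\]

\noindent\textbf{Assumption (INJ)}\ $\ker(\Phi)\cap\ker(L_S^*)=\{0\}$.

\subsection{Main result}

\begin{thm}[{\cite[Theorem~2]{FPVDS}}]\label{thm:main}
Under {\rm(SC)} and {\rm(INJ)}, let $\lambda=c\varepsilon$ with $c>0$. Every solution $x^\star$ of~\eqref{eq:P} satisfies $\norm{x^\star-x_0}_2\le C\varepsilon$, where
\[
C=C_1\,(2+c\norm{\eta}_2)+C_2\,\frac{(1+c\norm{\eta}_2/2)^2}{c\,(1-\dual{\alpha_S})} .
\]
The constants $C_1,C_2>0$ depend only on $\Phi$, $L$, $S$ and $\norma{\cdot}$. In particular, they do not depend on $\eta$ or $\alpha$.
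\end{thm}

\subsection{Explicit constants}
The statements in this subsection are complements, and the proof of Theorem~\ref{thm:main} does not use them. They show that the method loses nothing in the constants.

\begin{prop}\label{prop:const}
Assume {\rm(SC)} and let $\lambda=c\varepsilon$ with $c>0$. Let $A,B>0$ be such that every $d\in\RR^N$ can be written as $\Phi^*p+Lq$ with
\[
q\in S,\qquad \norm{p}_2\le A\norm{d}_2,\qquad \dual{q}\le B\norm{d}_2 .
\]
Then every solution of~\eqref{eq:P} satisfies
\[
\norm{x^\star-x_0}_2\le\Big(A(1+c\norm{\eta}_2)+B\,\frac{(1+c\norm{\eta}_2)^2}{4c\delta}\Big)\varepsilon .
\]
In particular, the bound of Theorem~\ref{thm:main} holds with $C_1=A$ and $C_2=B$.
\end{prop}

Fix $C_\Aa>0$ such that $\norma{\cdot}\ge C_\Aa\norm{\cdot}_2$.

\subsubsection{General case}
Under (INJ), choose $C_\Phi,C_L>0$ such that $\norm{\Phi x}_2\ge C_\Phi\norm{x}_2$ on $\ker(L_S^*)$ and $\norm{L_S^*x}_2\ge C_L\norm{x}_2$ on $\ker(L_S^*)^\perp$.

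\begin{cor}\label{cor:gen}
Proposition~\ref{prop:const} applies with
\begin{equation}\label{eq:AB}
A=\frac1{C_\Phi},\qquad B=\frac{\norm{\Phi}_{2,2}+C_\Phi}{C_\Aa C_LC_\Phi}.
\end{equation}
\end{cor}

These are the values of $C_1$ and $C_2$ given by the proof in~\cite{FPVDS}, once the factor $C_\Aa$ of its Lemma~2 is carried into its last display.

\subsubsection{Case of frames}
Let $\norm{L^*x}_2^2\ge a\norm{x}_2^2$ for all $x$, with $a>0$, and let $\tilde L$ be a dual frame, so that $L\tilde L^*=\Id$. The next statement contains~\cite[Proposition~1]{FPVDS}, which appears there without proof.

\begin{cor}\label{cor:frame}
If $\norm{\Phi x}_2\ge C_\Phi\norm{x}_2$ on $\im(\tilde L_T)$ for some $C_\Phi>0$, then Proposition~\ref{prop:const} applies with~\eqref{eq:AB} and $C_L=1/\norm{\tilde L}_{2,2}$. For the canonical dual frame one may take $C_L=\sqrt a$.
\end{cor}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
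The map $(p,q)\mapsto\Phi^*p+Lq$ sends $\RR^M\times S$ onto $\RR^N$, because a vector orthogonal to its range lies in $\ker(\Phi)\cap\ker(L_S^*)=\{0\}$. It therefore has a linear right inverse. So there is $K>0$, depending only on $\Phi$, $L$, $S$ and $\norma{\cdot}$, such that every $d\in\RR^N$ can be written as
\begin{equation}\label{eq:onto}
d=\Phi^*p+Lq,\quad q\in S,\quad \norm{p}_2,\,\dual{q}\le K\norm{d}_2 .
\end{equation}
Let $h=x^\star-x_0$, which we may assume nonzero. Put
\[
\rho=2\varepsilon+\lambda\norm{\eta}_2,\qquad t=\min(\rho,\lambda\delta),
\]
and apply~\eqref{eq:onto} to $d=th/(K\norm{h}_2)$. Then $\norm{p}_2\le\rho$ and $\dual{q}\le\lambda\delta$.

Since $q\in S$ and $\dual{\alpha_S+q/\lambda}\le(1-\delta)+\delta=1$, Definition~\ref{def:dec}(i) shows that $\alpha+q/\lambda\in\partial\norma{\cdot}(L^*x_0)$. The subgradient inequality, followed by a comparison of the objective in~\eqref{eq:P} at $x^\star$ and at $x_0$, gives
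\begin{equation}\label{eq:test}
\begin{split}
\dotp{L(\lambda\alpha+q)}{h}&\le\lambda R(x^\star)-\lambda R(x_0)\\
&\le\dotp{w}{\Phi h}-\tfrac12\norm{\Phi h}_2^2 .
\end{split}
\end{equation}
By (SC) and~\eqref{eq:onto}, $L(\lambda\alpha+q)=d+\Phi^*(\lambda\eta-p)$. Hence
\begin{equation}\label{eq:square}
\begin{split}
\tfrac tK\norm{h}_2=\dotp{d}{h}&\le\dotp{w-\lambda\eta+p}{\Phi h}-\tfrac12\norm{\Phi h}_2^2\\
&\le\tfrac12\norm{w-\lambda\eta+p}_2^2\ \le\ 2\rho^2 .
\end{split}
\end{equation}
Thus $\norm{h}_2\le2K\max\big(\rho,\ \rho^2/(\lambda\delta)\big)$. Since $\lambda=c\varepsilon$ and $\rho=(2+c\norm{\eta}_2)\varepsilon$, the theorem follows with $C_1=2K$ and $C_2=8K$. \hfill$\blacksquare$

\begin{rem}[Other regularizers]\label{rem:other}
Decomposability entered only through the fact that $\alpha+v$ is a subgradient for all $v\in S$ with $\dual{v}\le\delta$. In particular, Definition~\ref{def:dec}(ii) was not used. Any subspace $V$ and any $\delta>0$ with this property will do, provided that $\ker(\Phi)\cap\ker(L_V^*)=\{0\}$. For instance, let $R$ be any finite convex function with $\Phi^*\eta$ in the relative interior of $\partial R(x_0)$. Take $L=\Id$, let $V$ be the subspace parallel to the affine hull of $\partial R(x_0)$, and measure $q$ in the Euclidean norm. The same lines then give the linear rate of~\cite[Theorem~1]{VPF}.
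\end{rem}

\begin{rem}[Separable case]
Let $S=V\oplus W$ be an orthogonal sum with $\norma{z}=\norma{z_V}+\norma{z_W}$ on $S$. In (SC), require only that $\delta:=1-\dual{\alpha_V}>0$. For $v\in V$ with $\dual{v}\le\delta$, and $z\in S$,
\[
\dotp{\alpha_S+v}{z}=\dotp{\alpha_V+v}{z_V}+\dotp{\alpha_S}{z_W}\le\norma{z}.
\]
By Definition~\ref{def:dec}(ii) and biduality, the restrictions of $\norma{\cdot}$ and $\dual{\cdot}$ to $S$ are dual to each other, so $\dual{\alpha_S+v}\le1$. Remark~\ref{rem:other} thus applies when $\ker(\Phi)\cap\ker(L_V^*)=\{0\}$, and gives the separable variant noted in~\cite{FPVDS}.
\end{rem}

\subsection{Proof of Proposition~\ref{prop:const}}
Repeat the proof above with
\[
\rho=\varepsilon+\lambda\norm{\eta}_2,\quad t=\min\Big(\frac\rho A,\frac{\lambda\delta}B\Big),\quad d=\frac{th}{\norm{h}_2},
\]
so that $\norm{p}_2\le At\le\rho$ and $\dual{q}\le\lambda\delta$. The optimality condition $\Phi^*(w-\Phi h)\in\lambda\partial R(x^\star)$ improves the second inequality of~\eqref{eq:test} to
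\[
\lambda R(x^\star)-\lambda R(x_0)\le\dotp{w}{\Phi h}-\norm{\Phi h}_2^2 .
\]
In place of~\eqref{eq:square} we get
\[
t\norm{h}_2\le\tfrac14\norm{w-\lambda\eta+p}_2^2\le\tfrac14(\rho+At)^2\le\tfrac14\rho^2+\tfrac34A\rho t .
\]
Divide by $t$ and use $1/t\le A/\rho+B/(\lambda\delta)$. This gives $\norm{h}_2\le A\rho+B\rho^2/(4\lambda\delta)$, as claimed. \hfill$\blacksquare$

\subsection{Proof of Corollaries~\ref{cor:gen} and~\ref{cor:frame}}
Let $H=\ker(L_S^*)$ for Corollary~\ref{cor:gen} and $H=\im(\tilde L_T)$ for Corollary~\ref{cor:frame}. In both cases $\proj_H\Phi^*$ has range $H$, and its nonzero singular values are at least $C_\Phi$. Given $d$, set $p=(\proj_H\Phi^*)^+d$, where ${}^+$ denotes the pseudoinverse, and $r=d-\Phi^*p$. Then $r\in H^\perp$, and
\[
\norm{p}_2\le\frac{\norm{d}_2}{C_\Phi},\qquad
\norm{r}_2\le\frac{\norm{\Phi}_{2,2}+C_\Phi}{C_\Phi}\,\norm{d}_2 .
\]
Since $\dual{\cdot}\le\norm{\cdot}_2/C_\Aa$, it remains to find $q\in S$ with $Lq=r$ and $\norm{q}_2\le\norm{r}_2/C_L$.

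For Corollary~\ref{cor:gen}, $H^\perp=\im(L_S)$, and $q=(L_S)^+r$ has these properties. For Corollary~\ref{cor:frame}, take $q=\tilde L^*r$. Then $Lq=r$, $q_T=(\tilde L_T)^*r=0$ and $\norm{q}_2\le\norm{\tilde L}_{2,2}\norm{r}_2$. Finally, the canonical dual frame $\tilde L=(LL^*)^{-1}L$ has norm at most $1/\sqrt a$. \hfill$\blacksquare$

\section{Conclusion}
The stability theorem of~\cite{FPVDS} follows from a right inverse, one subgradient inequality and one completed square. Restricted injectivity lets the certificate move in any direction modulo $\im(\Phi^*)$, and non-saturation says how far it may move. The argument needs this slack, so it does not reach the stably recoverable vectors found in~\cite{NPV} that are not sharp minimizers.

\begin{thebibliography}{99}

\bibitem{BO}
M.~Burger and S.~Osher.
Convergence rates of convex variational regularization.
\emph{Inverse Problems}, 20:1411--1421, 2004.

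\bibitem{CR}
E.~J. Cand\`es and B.~Recht.
Simple bounds for recovering low-complexity models.
\emph{Math. Program.}, 141:577--589, 2013.

\bibitem{FNT}
J.~Fadili, T.~T.~A. Nghia, and T.~T.~T. Tran.
Sharp, strong and unique minimizers for low complexity robust recovery.
arXiv:2111.05444, 2021.

\bibitem{FPVDS}
J.~Fadili, G.~Peyr\'e, S.~Vaiter, C.-A. Deledalle, and J.~Salmon.
Stable recovery with analysis decomposable priors.
arXiv:1304.4407, 2013.

\bibitem{FG}
J.~Flemming and D.~Gerth.
Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization.
arXiv:1701.03460, 2017.

\bibitem{FHV}
J.~Flemming, B.~Hofmann, and I.~Veseli\'c.
A unified approach to convergence rates for $\ell^1$-regularization and lacking sparsity.
\emph{J. Inverse Ill-Posed Probl.}, 24:139--148, 2016.

\bibitem{Grasmair}
M.~Grasmair.
Linear convergence rates for Tikhonov regularization with positively homogeneous functionals.
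\emph{Inverse Problems}, 27:075014, 2011.

\bibitem{GHS}
M.~Grasmair, M.~Haltmeier, and O.~Scherzer.
Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization.
\emph{Comm. Pure Appl. Math.}, 64:161--182, 2011.

\bibitem{Haltmeier}
M.~Haltmeier.
Stable signal reconstruction via $\ell^1$-minimization in redundant, non-tight frames.
\emph{IEEE Trans. Signal Process.}, 61:420--426, 2013.

\bibitem{Lu}
J.~Lu.
A first course in sparse optimization.
arXiv:2601.06173, 2026.

\bibitem{NPV}
T.~T.~A. Nghia, H.~N. Pham, and N.~V. Vo.
Stable recovery of regularized linear inverse problems.
arXiv:2412.11313, 2024.

\bibitem{Book}
O.~Scherzer, M.~Grasmair, H.~Grossauer, M.~Haltmeier, and F.~Lenzen.
\emph{Variational Methods in Imaging}.
Springer, 2009.

\bibitem{VPF}
S.~Vaiter, G.~Peyr\'e, and J.~Fadili.
Low complexity regularization of linear inverse problems.
arXiv:1407.1598, 2014.

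\bibitem{ZYY}
H.~Zhang, M.~Yan, and W.~Yin.
One condition for solution uniqueness and robustness of both $\ell_1$-synthesis and $\ell_1$-analysis minimizations.
arXiv:1304.5038, 2013.

\end{thebibliography}

\end{document}
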